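# Adapting with Few Bits: the Memory–Regret Trade-off for Brownian Restless Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Brownian bandit problem of Slivkins and Upfal, the expected rewards of $k$ arms follow independent reflected Brownian motions of volatility $\sigma$, and the player competes with the arm that is best at each moment. Their near-optimal algorithm keeps a record for every arm, since a poor arm may recover. We ask how much of this information is needed.

Suppose that playing an arm reveals its state, and that only $s$ bits survive from one round to the next. We prove that the optimal steady-state regret is

$$\Theta\Big(\frac{k^3\sigma^2}{s^2}\,\ln\frac{es}{k^2\sigma}\Big)\ \text{ if } k\le\sqrt{s/\sigma},\qquad\qquad \Theta\big(\sqrt{\sigma/s}\,\big)\ \text{ if } k\ge\sqrt{s/\sigma}.$$

The constants are absolute. The result holds from logarithmic memory until the regret is within logarithmic factors of its value for unlimited memory. The lower bound allows any encoding and any amount of computation. The algorithm is deterministic and spends $O(1)$ bits per promising arm. For many arms and $s\le\sigma^{-1/3}$, the same rate is attainable up to logarithmic factors from the rewards alone.

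## 1 Introduction

A player in a multi-armed bandit (MAB) problem pays for information by playing inferior arms. When the reward distributions are fixed, very little of this information has to be stored. Liau et al. (2018) come within a logarithmic factor of the classical regret bound with a constant number of machine words. Their algorithm forgets almost every arm and examines it again in the next pass, which is affordable because few passes are needed.

A changing environment is less forgiving. A router choosing among many routes will eventually need the routes that are now slightly worse than the best. If it has forgotten which ones they are, it must search through the bad routes to find them, and it must do so again and again.

Slivkins and Upfal (2008) introduced a natural model of gradual change, in which each arm's expected reward is a reflected Brownian motion of volatility $\sigma$. For the version in which a play reveals the arm's state, they give an algorithm with regret $O(k\sigma^2\log^2\frac1\sigma)$ per round, provided $k<\sigma^{-\gamma}$ for some $\gamma<\frac12$, and a lower bound of order $k\sigma^2$. They also show that a restarted greedy algorithm has regret $\tilde\Theta(k\sigma)$. The first algorithm stores a state and a time stamp for every arm, while the second stores one arm. This suggests the question studied here: *what is the least regret attainable with $s$ bits?* Later work on related processes, such as Chen et al. (2023), does not restrict memory.

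Bandits with finite memory are an old subject (e.g., Cover and Hellman, 1970). For static arms, trade-offs between memory and regret are known when a second resource is also limited. This may be the number of passes over a stream of arms (Agarwal et al., 2022; He et al., 2024) or the number of batches (Huang et al., 2026; Lyu and Huang, 2026). The last two papers are the closest in spirit to our lower bound, as they limit the information that can cross a batch boundary. We restrict nothing but memory. The motion of the arms supplies the boundaries.

For prediction with $k$ experts, the optimal regret in $T$ rounds with space $s$ is $\tilde\Theta(\sqrt{kT/s})$ (Srinivas et al., 2022; Peng and Rubinstein, 2023). That lower bound gives no separation under bandit feedback, where regret of order $\sqrt{kT}$ is unavoidable anyway. Small-space algorithms are known for adversarial bandits (Xu and Zhao, 2021; Braverman et al., 2026), and the latter paper also obtains near-optimal interval regret in polylogarithmic space with two queries per round. In the Brownian model, we show that near-optimal regret requires memory nearly linear in $\min\{k,1/\sigma\}$.

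### 1.1 The dynamic MAB problem with bounded memory

There are $k\ge2$ arms. It is convenient to describe arm $i$ by its *deficit* $x_i(t)$, which is one minus its expected reward. Let $F(x)$ be the distance from $x$ to the nearest even integer. Then
$$x_i(t)=F(U_i+W_i(t)),$$
where $U_i$ is uniform on $[0,2]$, $W_i$ is a Brownian motion with variance $\sigma^2$ per round, and all of these are independent. This is stationary reflected Brownian motion on $[0,1]$. For each fixed $t$, the deficit $x_i(t)$ is uniform and independent of the path $W_i$.

In round $t$ the algorithm plays an arm $I_t$ and receives a reward in $[0,1]$ with mean $1-x_{I_t}(t)$. Given the paths, rewards are independent, with laws that depend only on the current deficit. In the *state-informed* version the algorithm also sees $x_{I_t}(t)$. In the *state-oblivious* version it does not. The regret of round $t$ is $x_{I_t}(t)-\min_i x_i(t)$, and the *steady-state regret* is
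$$\limsup_{T\to\infty}\ \sup_{t_0}\ \frac1T\sum_{t=t_0+1}^{t_0+T}\mathbb E\big[x_{I_t}(t)-\min_i x_i(t)\big].$$

**Definition 1.1.** An *$s$-bit algorithm* holds a string $M_t\in\{0,1\}^s$ after round $t$. The arm $I_t$ is a function of $M_{t-1}$, $t$, and a random seed independent of the arms. The string $M_t$ is a function of the same data and the feedback of round $t$.

These functions are arbitrary measurable maps and may depend on $k$ and $\sigma$. The free clock and seed only strengthen the lower bound, as our algorithms use neither. Let $R_{\rm inf}$ and $R_{\rm obl}$ be the infima of the steady-state regret over $s$-bit algorithms in the two versions, so that $R_{\rm inf}\le R_{\rm obl}$. All our bounds hold for every family of reward laws.

Throughout, $\sigma$ is smaller than a suitable absolute constant and $\Lambda=5\ln\frac1\sigma$. A tilde hides powers of $\Lambda$.

### 1.2 Results: the state-informed case

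Define
$$\kappa=\min\big\{k,\sqrt{s/\sigma}\big\},\qquad \Phi=\frac{\kappa^3\sigma^2}{s^2}\Big(1+\ln\frac{s}{\kappa^2\sigma}\Big).$$
Note that $\Phi=\sqrt{\sigma/s}$ when $k\ge\sqrt{s/\sigma}$.

**Theorem 1.2.** *There is an absolute constant $C$ such that:*

*(a) if $C\Lambda\le s\le1/\sigma$, then $R_{\rm inf}\le C(\Phi+\kappa\sigma^2\Lambda^2)$;*

*(b) if $1\le s\le\kappa/C$, then $R_{\rm inf}\ge\Phi/C$.*

*In particular, $R_{\rm inf}=\Theta(\Phi)$ whenever $C\Lambda\le s\le\kappa/\Lambda$.*

Here is the intuition. Among $n$ arms, $s$ bits can point to roughly the best $s$, whose deficits are at most about $s/n$. This shortlist goes stale after $(s/(n\sigma))^2$ rounds, and rebuilding it costs about $n$. The cost per round is therefore $n^3\sigma^2/s^2$. Ignoring all but $n$ arms costs at most $1/n$, and the two costs balance at $n=\sqrt{s/\sigma}$. With fewer arms than that, it pays to rebuild early, because forgotten arms occasionally rise very fast. This produces the logarithm in $\Phi$.

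Up to logarithmic factors, the theorem determines the whole curve.

**Corollary 1.3.** *For all $k\ge2$ and $s\ge C\Lambda$,*
$$R_{\rm inf}=\tilde\Theta\big(n\sigma^2(1+n/s)^2\big),\qquad\text{where } n=\min\big\{k,\sqrt{s/\sigma},1/\sigma\big\}.$$

We note three consequences.

- With $O(\Lambda)$ bits, regret $\tilde O(\min\{k^3\sigma^2,\sqrt\sigma\})$ is attainable. This is polynomially better than the greedy algorithm except near $k=\sigma^{-1/2}$.
- Let $k=\Theta(\sigma^{-\gamma})$ for a fixed $\gamma\in(0,1)$. Then $\Theta(k/\sqrt\Lambda)$ bits are necessary and sufficient for the guarantee $O(k\sigma^2\Lambda^2)$ of Slivkins and Upfal. Indeed, $\Phi=\Theta(k^3\sigma^2\Lambda/s^2)$ for $k/\Lambda\le s\le k$. The requirement is nearly linear, yet less than one bit per arm.
- With $s=\lfloor1/\sigma\rfloor$, the regret is $O(k\sigma^2\Lambda^2)$ for every $k$. Slivkins and Upfal (2008, Section 1.5) asked whether their restriction on $k$ could be removed.

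### 1.3 Results: the state-oblivious case

**Theorem 1.4.** *There is an absolute constant $C$ such that, for $C\Lambda^2\le s\le\sigma^{-1/3}$,*
$$R_{\rm obl}=\tilde O\big(\Phi+\sigma\sqrt\kappa\big).$$
*If also $k\ge\sqrt{s/\sigma}$, then $R_{\rm obl}=\tilde\Theta(\sqrt{\sigma/s})$.*

Thus a player with many arms and little memory gains at most logarithmic factors from seeing the states. The theorem also shows that, for equal volatilities, the state-oblivious guarantee $\tilde O(k\sigma)$ of Slivkins and Upfal needs only $O(\Lambda^2)$ bits.

### 1.4 Limitations and open questions

Some logarithmic lower limit on $s$ is needed in Theorem 1.2(a). Given the seed, only $2^s$ arms can be played in a given round, so the regret is at least $\frac1{2^s+1}-\frac1{k+1}$. We do not determine the regret for $s<C\Lambda$. For $s>\kappa/\Lambda$ our bounds may differ by logarithmic factors. The leading constant in $\sqrt{\sigma/s}$ is open, as is the trade-off for unequal volatilities.

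### 1.5 Organization of the paper

Section 2 gives the state-informed algorithm, Section 3 the lower bound, and Section 4 the state-oblivious algorithm.

## 2 The state-informed problem: an algorithm

Two difficulties stand between the intuition above and a bound that is tight up to constants.

First, $s$ bits cannot hold the names of $s$ arms. We store *blocks* that contain promising arms, accepting false positives as in Bloom (1970). Better arms must be revisited more often, so we locate them more precisely, in a tree of nested blocks. The tree takes $O(1)$ bits per node, as in Jacobson (1989). A hierarchy of arm groups and epochs appears, with a different function, in Xu and Zhao (2021). Elimination in passes of increasing precision appears in Liau et al. (2018).

Second, we cannot afford confidence intervals that hold with high probability at every scale. The algorithm will sometimes discard the best arm, possibly with constant probability, and the analysis must show that a good substitute survives.

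**Parameters.** Fix integers $m,n$ and a real number $L$ with
$$\Lambda\le m\le1/\sigma,\qquad 2\le n\le\min\{k,\sqrt{m/\sigma}\},\qquad 1\le L\le\Lambda. \tag{2.1}$$
Only the arms in $[n]$ are played. Let $J$ be the largest integer with $4^J\le m^2/(n^2\sigma^2L)$. By (2.1), $n\le 1/\sigma$ and $1\le J\le\Lambda$. For $0\le j\le J$ put
$$T_j=4^{J-j},\quad u_j=\frac{2^{-j}m}{n\sqrt L},\quad L_j=\min\{2^jL,\Lambda\},\quad h_j=4u_j\sqrt{L_j},\quad w_j=4u_j\sqrt\Lambda .$$
The tolerances $h_j$ decrease with $j$, and
$$\sigma\sqrt{T_j}\le u_j<2\sigma\sqrt{T_j},\qquad 4\sigma\le h_j\le\min\{w_j,\ 4(m/n)2^{-j/2}\}. \tag{2.2}$$
Call level $j\ge1$ *coarse* if $2^jL<\Lambda$, and *fine* otherwise. At a fine level $h_j=w_j$. At a coarse level
$$h_j\ge h_*:=4(m/n)\sqrt{L/\Lambda}.$$

**Definition 2.1.** The *level-$j$ epochs* partition time into consecutive intervals of $T_j$ rounds. Let $b_0$ be the least of $1,4,16,\dots$ that is at least $n/m$, and let $b_j=\max\{1,b_04^{-j}\}$. The *level-$j$ blocks* partition $[n]$ into consecutive intervals of $b_j$ arms, the last possibly shorter.

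The algorithm *marks* some blocks, and $A_j$ denotes the union of the marked level-$j$ blocks. There are at most $m$ level-0 blocks, and they are always marked, so $A_0=[n]$. To *read* an arm is to play it and round its deficit down to a multiple of $\sigma$. Let $B$ be an absolute integer constant, chosen in Section 2.1.

**Definition 2.2.** A *level-$j$ scan* consists of two passes over $A_{j-1}$.

1. Read every arm. Let $v_j$ be the smallest reading, and call the first arm attaining it the *leader*. Mark the leader's level-$j$ block.
2. Read every arm again. An arm whose reading is at most $v_j+2h_j$ makes a *request*. Mark its level-$j$ block, unless levels $1,\dots,j$ together already carry at least $Bm$ marks. In that case the request is *refused*.

**Algorithm 2.3.** *In each round, find the smallest $j\ge1$ such that the level-$j$ scan of the current level-$j$ epoch is incomplete, and make the next play of that scan. When a level-$j$ epoch ends, for $j\ge 1$, erase the level-$j$ marks and abandon the scan if it is unfinished.*

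Such a $j$ always exists, because $T_J=1$ and a scan takes at least two rounds. Exploitation is simply the scanning of a one-element set. We will never need to show that a scan finishes on time.

At most $m+Bm+J\le(B+2)m$ blocks are marked at once. For each of them, level by level, we store four bits indicating its marked children. The time modulo $T_0$ and the registers of the current scan take $O(\Lambda)$ bits. The total memory is therefore $O(m)$ bits in the worst case.

**Theorem 2.4.** *Measured against the best arm in $[n]$, Algorithm 2.3 has steady-state regret*
$$O\Big(\frac{n^3\sigma^2L}{m^2}+\frac{e^{-2L}}{n}+n\sigma^2\Lambda^2\Big).$$

*Proof of Theorem 1.2(a).* Take $m=\lfloor cs\rfloor$, where $c$ is a small constant that makes the algorithm fit in $s$ bits. Take $n=\min\{k,\lfloor\sqrt{m/\sigma}\rfloor\}$ and $L=1+\ln\frac{m}{n^2\sigma}$. Then (2.1) holds and $n=\Theta(\kappa)$, so the first term in Theorem 2.4 is $O(\Phi)$. The second is at most $n^3\sigma^2/m^2$. If $n<k$, ignoring the other arms adds at most $1/n$, which in this case is $O(n^3\sigma^2/m^2)$. □

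The rest of this section proves Theorem 2.4. We borrow two devices from Slivkins and Upfal (2008): we spread costs over time, and we argue deterministically on a likely event.

Fix a round $t$, write $x_i=x_i(t)$, and let $E_j$ be the level-$j$ epoch containing $t$. Let $d\ge0$ be the largest index such that the scans belonging to $E_1,\dots,E_d$ are completed, whether before or after $t$. From now on $A_0\supseteq A_1\supseteq\dots\supseteq A_d$ denote $[n]$ and the outputs of these scans. Put $y_j=\min_{i\in A_j}x_i$.

For $i\in[n]$ and $1\le j\le J$ define
$$o_{ij}=\sigma+\max_{t'\in E_j}|W_i(t')-W_i(t)|,\qquad \xi_i=\max_j\,o_{ij}/h_j .$$
Since $F$ is 1-Lipschitz, every reading of arm $i$ during $E_j$ is within $o_{ij}$ of $x_i$. The $2n$ variables $x_i,\xi_i$ are independent.

Call arm $i$ *calm* if $\xi_i\le1$. Let $G$ be the least $x_i$ among calm arms, with $G=1$ if there are none. Define the increasing function
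$$\psi(x)=x+2w_0\mathbf 1\{x>h_*\}.$$

**Definition 2.5.** Round $t$ is *regular* if:

(i) $o_{ij}\le w_j$ for all $i$ and $j$;

(ii) for each $a\in[n]$, at most $(B-1)m$ pairs $(i,j)\in[n]\times[J]$ satisfy $|x_i-x_a|\le(4+\xi_i)h_j$.

**Lemma 2.6.** *(a) Round $t$ is regular with probability at least $1-2\sigma^4$.*

*(b) Let $G_r$ be defined like $G$, using only a fixed set of $r\in\{n-2,n\}$ arms. Then $\mathbb E\,\psi(G_r)\le\frac1{r+1}+O(e^{-2L}/n)$.*

**Lemma 2.7 (The Survival Lemma).** *Suppose that round $t$ is regular.*

*(a) If $1\le j\le d$ and $b_j=1$, then $x_i\le y_j+4w_j$ for all $i\in A_j$.*

*(b) $y_d\le\psi(G)$.*

We first derive the theorem from these lemmas.

*Proof of Theorem 2.4.* In round $t$ the algorithm is scanning some $A_j$ with $j\le d$. Split the regret of the round into the *miss* $y_j-y_0$ and the *excess* $x_{I_t}-y_j$. Let $\Gamma_j(t)$ be the total excess of the scan belonging to $E_j$, divided by $T_j$. Over a level-0 epoch, the total excess equals $\sum_t\sum_{j=1}^J\Gamma_j(t)$. So it suffices to bound the expected miss and $\sum_j\mathbb E\,\Gamma_j(t)$ for our fixed $t$.

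The miss and each $\Gamma_j(t)$ are at most 1. The irregular case therefore contributes $O(\Lambda\sigma^4)$, and below we count only the regular case. Note that $\Gamma_{j+1}(t)=0$ for $j>d$.

*The miss.* By Lemmas 2.7(b) and 2.6(b), its expectation is at most
$$\mathbb E[\psi(G)-y_0]=\mathbb E\,\psi(G)-\tfrac1{n+1}=O(e^{-2L}/n).$$

*Scans of large blocks.* We have $\Gamma_1(t)\le8n/T_0$. Let $K_j$ be the number of blocks in $A_j$. The marks of $A_0,\dots,A_d$ are all in memory when $A_d$ is completed, so $\sum_{j\le d}K_j\le(B+2)m$. If $b_j>1$, then $b_0<4n/m$ and
$$\Gamma_{j+1}(t)\le\frac{2K_jb_j}{T_{j+1}}=\frac{8K_jb_0}{T_0}.$$
Thus every marked block costs the same per round, whatever its level. These terms sum to $O(n/T_0)=O(n^3\sigma^2L/m^2)$.

*Scans of single arms.* Let $1\le j\le d$ and $b_j=1$. By Lemma 2.7(a) and condition (i), the deficits in $A_j$ stay within $6w_j$ of one another during $E_j$. There is no excess when $|A_j|=1$. Hence
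$$\Gamma_{j+1}(t)\le24\,w_j\,(|A_j|-1)/T_{j+1}.$$

Let $G^{a,i}\ge G$ be defined like $G$, with arms $a$ and $i$ left out. If $a$ is the best arm of $A_j$ and $i$ is another arm of $A_j$, Lemma 2.7 gives
$$x_a\le\psi(G^{a,i}),\qquad x_a\le x_i\le x_a+4w_j .$$
For a fixed pair $a\ne i$, the variables $x_a$, $x_i$ and $G^{a,i}$ are independent. So these inequalities hold with probability at most $4w_j\,\mathbb E\,\psi(G_{n-2})=O(w_j/n)$. Summing over pairs bounds the expectation of $|A_j|-1$ by $O(nw_j)$.

By (2.2), this level contributes $O(nw_j^2/T_j)=O(n\sigma^2\Lambda)$. There are at most $\Lambda$ levels. □

### 2.1 Proof of Lemma 2.6

Let $\lambda\ge1$. By (2.2), the event $o_{ij}>\lambda h_j$ requires $W_i$ to move by $3\lambda\sigma\sqrt{T_jL_j}$ within $T_j$ rounds before or after $t$. By the reflection principle, this has probability at most $4e^{-4.5\lambda^2L_j}$. Summing over coarse and fine levels,
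$$\Pr[\xi_i>\lambda]\le5e^{-9\lambda^2L}+4\Lambda e^{-4.5\lambda^2\Lambda}\le e^{-3\lambda^2L}. \tag{2.3}$$
In particular, $\mathbb E\,\xi_i\le2$.

**(a)** The same argument gives $\Pr[o_{ij}>w_j]\le4e^{-4.5\Lambda}$, so (i) fails with probability at most $\sigma^4$.

For (ii), fix $a$ and condition on $x_a$. Let $D_i$ be the number of levels $j$ with $|x_i-x_a|\le(4+\xi_i)h_j$. Then $D_a=J\le m$, and the other $D_i$ are independent. Since $h_j$ decreases, for $i\neq a$ we have
$$\Pr[D_i\ge j]\le2(4+\mathbb E\,\xi_i)h_j\le48(m/n)2^{-j/2}.$$
As $e^{1/4}<\sqrt2$, it follows that $\mathbb E\,e^{D_i/4}\le1+C_1m/n$ for an absolute integer $C_1$. Set $B=4C_1+6$. Markov's inequality gives
$$\Pr\Big[\sum_{i\ne a}D_i>(B-2)m\Big]\le e^{C_1m-(B-2)m/4}=e^{-m}\le\sigma^5 .$$
A union bound over the $n\le1/\sigma$ choices of $a$ proves (a).

**(b)** Let $\theta=\Pr[\xi_i>1]$. By (2.3), $\theta\le e^{-3L}\le1/20$. For $0\le x<1$ we have $\Pr[G_r>x]=(1-(1-\theta)x)^r$. Therefore
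$$\mathbb E\,G_r\le\frac1{(1-\theta)(r+1)}=\frac1{r+1}+O(e^{-3L}/n).$$

Put $z=nh_*$. Since $m\ge\Lambda\ge L$, we have $z^2\ge16\Lambda L$ and $z\ge4L$. Hence $w_0=h_*\Lambda/L\le z^3/n$. The probability that $G_r>h_*$ is zero if $h_*\ge1$, and at most $e^{2-0.95z}$ otherwise. Thus
$$2w_0\Pr[G_r>h_*]=O(z^3e^{-0.95z}/n)=O(e^{-z/2}/n)=O(e^{-2L}/n).\qquad\square$$

### 2.2 Proof of the Survival Lemma

**(a)** Each arm of $A_j$ had a first reading of at least $v_j$. Since blocks are single arms, it also had some reading of at most $v_j+2h_j$. By (i), its deficit at time $t$ lies in $[v_j-w_j,\,v_j+3w_j]$.

**(b)** The leader is always kept, so $y_j\le v_j+w_j\le y_{j-1}+2w_j$. Summing over $j$ gives $y_d\le y_0+2w_0\le G+2w_0$. This settles the case $G>h_*$. If no arm is calm, then $y_d\le1=G$.

In the remaining case, some calm arm $g$ has $x_g=G\le h_*$. We make two observations.

1. Let $l$ be coarse and suppose $g\in A_{l-1}$. Both readings of $g$ are at most $h_*+h_l\le2h_l$. So $0\le v_l\le2h_l$, and $g$ makes a request.
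2. Let $l$ be fine. By (i), all readings have error at most $h_l$. So $|v_l-y_{l-1}|\le h_l$, and the best arm of $A_{l-1}$ makes a request.

As long as no request is refused, $g$ therefore survives the coarse levels, and the minimum deficit is unchanged by the fine levels. It remains to show that no request is refused.

Suppose that none is refused at levels below $j$. Then $y_{j-1}\le G$, and $y_{l-1}=y_{j-1}$ for every fine $l\le j$. Choose $a$ with $x_a=y_{j-1}$, and let arm $i$ make a request at a level $l\le j$.

- If $l$ is coarse, then $0\le x_i\le v_l+2h_l+\xi_ih_l\le(4+\xi_i)h_l$, and $0\le x_a\le h_l$.
- If $l$ is fine, then $x_a\le x_i\le v_l+3h_l\le x_a+4h_l$.

In both cases the pair $(i,l)$ is counted in (ii). So levels $1,\dots,j$ see at most $(B-1)m$ requests, besides at most $J\le m$ leaders. No request is refused at level $j$, which completes the induction. □

## 3 The state-informed problem: a lower bound

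We prove Theorem 1.2(b), taking $C\ge420$. Fix an $s$-bit algorithm and any window of $T$ consecutive rounds, where $T$ will depend only on $k,\sigma,s$. Relabel these rounds $1,\dots,T$, and let $\rho$ be their average expected regret. Long intervals can be tiled by such windows, so it suffices to prove $\rho=\Omega(\Phi)$.

Let $P$ be the set of arms played in the window, and put $N=\mathbb E|P|$. For $i\in P$, let $\tau_i$ be the first round of the window in which $i$ is played.

The first lemma says that $P$ resembles a uniform sample, up to about $s$ arms. Its proof removes the memory at the price of a factor $2^s$. This is a standard way to handle advice, used for example by Peng and Rubinstein (2023).

**Lemma 3.1.** *(a) For every measurable $f:[0,1]\to[0,1]$,*
$$\mathbb E\sum_{i\in P}f(x_i(0))\le s+\tfrac32N\int_0^1f .$$
*(b) $\mathbb E\sum_{i\in P}x_i(\tau_i)\ge0.45N-s$.*

*Proof.* Condition on the seed. The *record* of an arm consists of its deficits and potential rewards from time 0 on. The records are independent.

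For each fixed $M\in\{0,1\}^s$, run the algorithm on these records from memory $M$, and reveal an arm's whole record when it is first played. The next new arm and the time of its first play are determined by the records already revealed. Given those records, its deficit at time 0 is uniform, and so is its deficit when first played.

Let $g$ be a probability density on $[0,1]$, bounded above and away from zero. Let $Z_M$ be the product of $g(x_i(0))$ over the arms played in the run from $M$. By the previous paragraph, $Z_M$ is the final value of a martingale of mean 1 with at most $k$ steps. The actual run is the one from $M_0$, so
$$\mathbb E\,Z_{M_0}\le\sum_M\mathbb E\,Z_M=2^s.$$
Jensen's inequality gives $\mathbb E\sum_{i\in P}\log_2g(x_i(0))\le s$. The same argument applies with $x_i(\tau_i)$ in place of $x_i(0)$.

For (a), take $g=(1+f)/(1+\int f)$ and use $x\le\log_2(1+x)\le\frac32x$ on $[0,1]$. For (b), take $g(x)=e^{-x}/(1-e^{-1})$ and use $-\ln(1-e^{-1})>0.45$. □

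The second lemma says that the decision to play an arm at all cannot depend on its motion during the window. Let $\varphi_t$ be the centered normal density with variance $\sigma^2t$. The transition density of a deficit is
$$p_t(x,y)=\sum_{l\in\mathbb Z}\big[\varphi_t(x-y+2l)+\varphi_t(x+y+2l)\big].$$
It is symmetric in $x$ and $y$. By unimodality, each of the two sums is at most $\varphi_t(0)+\frac12$. Hence
$$\varphi_t(x-y)\le p_t(x,y)\le1+\frac1{\sigma\sqrt t}. \tag{3.1}$$

**Lemma 3.2.** *Let $\mathcal G_i$ be generated by the seed, all deficits and rewards up to time 0, and the records of the arms other than $i$. Then $\{i\in P\}\in\mathcal G_i$. Given $\mathcal G_i$, the deficit $x_i(t)$ has density $p_t(x_i(0),\cdot)$ for each $t\ge1$.*

*Proof.* Until the algorithm first selects arm $i$ in the window, all of its feedback is $\mathcal G_i$-measurable. The second statement follows from the Markov property and the independence of the arms. □

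Put $\nu=\sqrt{s/\sigma}$. By hypothesis, both $k$ and $\nu$ are at least $420s$.

### 3.1 Many arms

Suppose $k\ge168\nu$, so that $\Phi=1/\nu$. Take $T=\lceil\nu^2\rceil$. The average expected deficit of the arm played is $\bar x=\rho+\frac1{k+1}$. We show that $\bar x\ge1/(84\nu)$, which gives $\rho\ge1/(168\nu)$.

If $N>5\nu$, Lemma 3.1(b) gives $T\bar x\ge2.25\nu-s\ge\nu$. So $\bar x\ge1/(2\nu)$.

Suppose $N\le5\nu$. Put $\varepsilon=1/(21\nu)$ and fix a round $t\in[T/2,T]$. By (3.1), $p_t\le1+\sqrt2\,\nu/s\le3\nu/s$. So the function
$$f(x)=\frac{s}{3\nu\varepsilon}\int_0^\varepsilon p_t(x,y)\,dy$$
takes values in $[0,1]$, and its integral is $s/(3\nu)$. By Lemmas 3.2 and 3.1(a),
$$\Pr[x_{I_t}(t)\le\varepsilon]\le\sum_i\Pr[i\in P,\ x_i(t)\le\varepsilon]=\frac{3\nu\varepsilon}{s}\,\mathbb E\sum_{i\in P}f(x_i(0))\le\varepsilon\big(3\nu+\tfrac32N\big)\le\tfrac12 .$$
This holds in at least half of the rounds. Hence $\bar x\ge\varepsilon/4=1/(84\nu)$.

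### 3.2 Few arms

Suppose $k<168\nu$. The regret may now be far smaller than the deficit of the best arm, so we must compare with that arm directly. Put
$$q=\max\{1,\nu^2/k^2\},\qquad L=1+\ln q,\qquad h=\frac{4s}k\le\frac1{100},\qquad T=\Big\lceil\frac{h^2}{\sigma^2L}\Big\rceil .$$
Since $L\le q$, we have $h^2/(\sigma^2L)\ge16\nu^4/(k^2q)\ge16\nu^2/168^2\ge1$. Consequently,
$$h^2/L\le\sigma^2T\le2h^2/L. \tag{3.2}$$

**Case 1: $N>k/6$.** The algorithm pays for trying many arms.

An arm stays in $[0,\frac14]$ throughout the window if it starts in $[0,\frac18]$ and its driving motion moves by at most $\frac18$. By (3.2) and Kolmogorov's inequality, this has probability at least $\frac1{16}$. When some arm does so, the first play of each $i\in P$ has regret at least $x_i(\tau_i)-\frac14$. By Lemma 3.1(b),
$$T\rho\ \ge\ 0.2N-s-k(15/16)^k\ \ge\ k/30-s-6\ \ge\ k/60 .$$
By (3.2), $\rho=\Omega(k^3\sigma^2L/s^2)=\Omega(\Phi)$.

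**Case 2: $N\le k/6$.** The algorithm pays for overlooking an arm that becomes the best.

By Lemma 3.1(a), the expected number of arms $i\in P$ with $x_i(0)\le h$ is at most $s+\frac32Nh\le2s$. Fix a round $t\in[T/2,T]$, put $\eta=1/(4k)$, and consider the events
$$Q_i=\big\{\,i\notin P,\quad x_i(0)\le h,\quad x_l(t)\ge\eta\ \text{ for all } l\ne i\,\big\}\in\mathcal G_i .$$
The last two conditions are independent, and hold together with probability at least $\frac34h$. Thus
$$\sum_i\Pr[Q_i]\ge\tfrac34kh-2s=s .$$

The regret of round $t$ is at least $\sum_i\mathbf 1_{Q_i}\,(\eta-x_i(t))^+$. Indeed, at most one term is positive, and if one is, the arm played has deficit at least $\eta$. For $x,y\in[0,h]$, (3.1) and (3.2) give $p_t(x,y)\ge e^{-L}/(4h)$. Since $\eta\le h$, Lemma 3.2 shows that the expected regret of round $t$ is at least
$$s\cdot\frac{\eta^2}2\cdot\frac{e^{-L}}{4h}=\frac1{512\,e\,qk}.$$
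Hence $\rho=\Omega(1/(qk))$. If $k\le\nu$, then $\Phi=L/(q^2k)\le1/(qk)$. Otherwise $q=1$ and $\Phi=1/\nu<168/k$. In both cases $\rho=\Omega(\Phi)$, which proves Theorem 1.2(b). □

### 3.3 Proof of Corollary 1.3

The upper bound is Theorem 1.2(a), applied with $\min\{s,\lfloor1/\sigma\rfloor\}$ bits. For $s\le n/C$, the lower bound is Theorem 1.2(b).

For $s>n/C$, it suffices to show that every algorithm has regret $\Omega(\sigma\min\{k\sigma,1\})$. This is the argument of Slivkins and Upfal (2008, Theorem 1.3), which we recall. Reveal all deficits at time $t-1$. The two smallest are within $\sigma$ of each other with probability $1-(1-\sigma)^k=\Omega(\min\{k\sigma,1\})$. In that event, whichever arm $a$ is played next, another arm $b$ has $x_b(t-1)\le x_a(t-1)+\sigma$.

If $x_b(t-1)\ge4\sigma$, then with constant probability $x_b$ falls by at least $3\sigma$ while $x_a$ moves by at most $\sigma$. Otherwise, with constant probability $x_b(t)\le5\sigma$ and $x_a(t)\ge6\sigma$. Either outcome gives regret at least $\sigma$. □

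## 4 The state-oblivious problem

We prove Theorem 1.4 by making three changes to Algorithm 2.3.

1. Take $L=\Lambda$. All levels are then fine, and $h_j=w_j=4(m/n)2^{-j}$.
2. At every level $j\ge1$, let the blocks be single arms, and store the marks by name.
3. Replace each reading by an estimate. Let $H_j=\Lambda/n+w_j$ and $r_j=\lceil C_2\Lambda H_j/w_j^2\rceil$, where $C_2$ is a large constant. To read an arm at level $j$, play it $r_j$ times in a row and add up its *losses* (one minus the reward), each rounded down to a multiple of $\sigma$. If the sum ever exceeds $2r_jH_j$, stop and return $\infty$. Otherwise return the average.

The memory is now $O(m\Lambda)$ bits. Take $m=\lfloor cs/\Lambda\rfloor$ for a small constant $c$, and $n=\min\{k,\lfloor\sqrt{m/\sigma}\rfloor\}$. Then (2.1) holds, $n=\tilde\Theta(\kappa)$, and $n\le\sigma^{-2/3}$. Fix a round $t$ and keep the notation of Section 2.

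**Lemma 4.1.** *With probability $1-O(\sigma^4)$, round $t$ is regular and the following hold for all $j$ and all level-$j$ readings taken in $E_j$.*

*(a) A finite reading of arm $i$ is within $w_j$ of $x_i$.*

*(b) The arm of $[n]$ that is best at time $t$ has only finite readings.*

*(c) The deficits of the plays in one reading, finished or not, sum to $O(r_jH_j)$.*

*Proof.* Draw the losses of all arms in all rounds in advance. For an arm and an interval of rounds, let $S$ be the sum of its losses and $X$ the sum of its deficits. Given the paths, the losses are independent and lie in $[0,1]$. Bernstein's inequality therefore gives
$$|S-X|=O\big(\sqrt{\Lambda X}+\Lambda\big) \tag{4.1}$$
with probability at least $1-e^{-3\Lambda}$. Take a union bound over the at most $nT_1^2\le\sigma^{-9}$ choices of an arm and a subinterval of $E_1$.

Outside a further event of probability $O(\sigma^4)$, three more things hold. Round $t$ is regular, by Lemma 2.6(a). We have $y_0\le\Lambda/n$, since this fails with probability at most $e^{-\Lambda}$. Finally, $|W_i(t')-W_i(t)|\le w_j/2$ for all $i$, $j$ and $t'\in E_j$, since for each pair $(i,j)$ this fails with probability at most $4e^{-2\Lambda}$.

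A reading occupies consecutive rounds, and the stopping rule ensures $S\le3r_jH_j+1$. Since $r_jH_j\ge\Lambda$, (4.1) implies $X=O(r_jH_j)$, which is (c). Substituting this back into (4.1),
$$|S-X|=O\big(\sqrt{\Lambda r_jH_j}\big)\le r_jw_j/4$$
for large enough $C_2$. The errors from drift, noise and rounding are thus at most $w_j/2$, $w_j/4$ and $w_j/4$, which gives (a). For the best arm, $S\le r_j(y_0+w_j)\le r_jH_j$, which gives (b). □

*Proof of Theorem 1.4.* Work on the event of Lemma 4.1. Its complement contributes $O(\Lambda\sigma^4)$.

Let $a$ be the best arm of $[n]$ at time $t$. If $a\in A_{j-1}$, then $|v_j-x_a|\le w_j$ and $a$ makes a request. Moreover, the leader and every requesting arm have $x_i\le x_a+4w_j$. By induction and condition (ii), no request is refused, and $a\in A_j$ for all $j\le d$. So the miss is zero.

Also, $|A_j|-1$ is at most the number of other arms within $4w_j$ of the best. That number has expectation at most
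$$n(n-1)\cdot4w_j\int_0^1(1-x)^{n-2}\,dx=4nw_j.$$

At level 1 we have $H_1\le2w_1$. By Lemma 4.1(c), each reading has excess $O(r_1\min\{1,H_1\})=O(\Lambda)$. Thus $\Gamma_1(t)=O(n\Lambda/T_0)=\tilde O(\Phi)$.

At a level $j\ge2$, the scan makes at most $\min\{T_j,\,2r_j|A_{j-1}|\}$ plays. Each has excess $O(w_j)$, and there is no excess if $|A_{j-1}|=1$. Since $w_j^2=\Theta(\sigma^2\Lambda T_j)$, the expected contribution of this level is
$$O\big(\min\{\,nw_j^2,\ \ n\sigma^2\Lambda r_j\,\}\big).$$

- If $w_j\ge1/n$, then $r_j=O(\Lambda^2n)$. The second entry is $\tilde O(n^2\sigma^2)$, which is $\tilde O(\sigma\sqrt n)$ because $n\le\sigma^{-2/3}$.
- If $w_j<1/n$, then $r_j=O(\Lambda^2/(nw_j^2))$. The geometric mean of the two entries is $\tilde O(\sigma\sqrt n)$.

There are at most $\Lambda$ levels. If $n<k$, ignoring the other arms adds at most $1/n=O(n^3\sigma^2/m^2)=\tilde O(\Phi)$. This proves the upper bound.

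Finally, suppose $k\ge\sqrt{s/\sigma}$. Since $s\le\sigma^{-1/3}$, we have $\kappa\le\sigma^{-2/3}$, and so $\sigma\sqrt\kappa\le1/\kappa=\Phi$. Also $s/\kappa\le\sigma^{1/3}$, so Theorem 1.2(b) supplies the matching lower bound. □
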